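# Order 3/2 convergence and exact termination of a randomly weighted extrapolation algorithm on random linear feasibility problems

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the problem of finding a nonnegative point in a random affine subspace of $\mathbb R^N$ whose dimension is a fixed proportion of $N$, above the feasibility threshold. We apply the extrapolation algorithm of Bauschke, Combettes, and Kruk, with any fixed relaxation parameter in $]1,2[$ and with weights perturbed at random by a fixed, arbitrarily small, relative amount. With probability tending to one, an exact solution is reached from a random starting point after $\log\log N/\log(3/2)+O(1)$ iterations, and the error decays with order $3/2$ on the way. For the unperturbed extrapolated alternating projection method, the same conclusions are obtained when the starting point is a small random perturbation of a planted positive solution. From such starting points, plain alternating projections converge only linearly and never terminate.

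## 1 Introduction

Let $A$ be an affine subspace of $\mathbb R^N$ and let $B=[0,+\infty[^N$. In standard form, the linear feasibility problem reads

$$\text{find }\ x\in S=A\cap B. \tag{1.1}$$

The basic projection scheme for (1.1) is $x_{n+1}=P_AP_Bx_n$. Because $A$ is affine, its steps can be lengthened without losing convergence. This leads to the extrapolated alternating projection method (EAPM)

$$x_{n+1}=x_n+\rho\,\frac{\|P_Bx_n-x_n\|^2}{\|P_AP_Bx_n-x_n\|^2}\,(P_AP_Bx_n-x_n),\quad\text{where } x_0\in A\text{ and }0<\rho<2. \tag{1.2}$$

The idea goes back to Gubin, Polyak, and Raik [14] and to Pierra [17]. Bauschke, Combettes, and Kruk [4] placed it in a framework in which the constraints receive weights that may change at every iteration. They also tested (1.2) on random instances of (1.1), where it clearly outperformed competing projection methods. Similar experiments with $\rho=1.9$ appear in [9], whereas Gould [13] reported slow convergence on test problems drawn from applications. It is therefore natural to ask what extrapolation achieves on random instances, and whether the gain is more than a better linear rate.

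The existing theory does not decide this. Error bounds give linear rates for extrapolated methods [2, 16]. Superlinear convergence is known for circumcentered reflections, which are closely related to (1.2), under smoothness assumptions that the orthant does not satisfy [2, 7]. Finite termination under an interiority condition is classical for sufficiently over-relaxed sequential projections [11, 15], and it holds for the Douglas–Rachford algorithm [5]. These results do not determine the number of iterations on large random instances. Closest in spirit is [3], where block projections restore the feasibility of a nearly feasible point of a random linear program.

This paper determines the number of iterations up to an additive constant. We take $A=a+U$, where $U$ is a uniformly distributed subspace of dimension $\lfloor\delta N\rfloor$ and $\delta$ exceeds the feasibility threshold. The starting point is the projection onto $A$ of a random vector. This vector and $a$ have i.i.d. coordinates with exponential tails, those of $a$ are nonzero, and both are independent of $U$ (Condition 2.1). At each iteration of the algorithm of [4], a coin toss gives each inequality the weight $1$ or $1+\varepsilon$. We prove that, whenever $1<1+\varepsilon<\rho<2$, the algorithm stops at a point of $S$ after

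$$\frac{\log\log N}{\log(3/2)}+O(1) \tag{1.3}$$

iterations, with probability tending to one. A method that stores one point and applies one linear projector per iteration thus has a doubly logarithmic iteration count, at every fixed $\delta$ above the threshold.

The choice $\varepsilon=0$ gives EAPM. In that case we prove (1.3) only when $a$ is positive and the starting point is close to it. The bounded term in (1.3) depends on the fixed parameters and is not made explicit.

The exponent $3/2$ has a simple heuristic explanation. An extrapolated step is an over-relaxed projection onto $B$, followed by a disturbance of some size $\tau$ in every coordinate. Suppose that this disturbance makes a proportion $p$ of the coordinates negative. The next disturbance then has size about $\tau\sqrt p$. It can only make negative the coordinates that lie this close to zero, and their proportion is about $p\sqrt p$.

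To make this rigorous we use the conditioning technique of Bolthausen [8], as developed in [6, 18]. Two further ingredients are needed. The first is a coordinatewise estimate that remains accurate while the residual decays doubly exponentially. The second is a counting argument which shows that a positive proportion of the constraints cannot remain active indefinitely.

Section 2 describes the model and its geometry. Section 3 presents the algorithm, the main theorem, and a representation of the orbits. Section 4 contains the proof of the theorem and a discussion of its assumptions.

## 2 Random affine subspaces

We equip $\mathbb R^N$ with the scalar product $\langle x\mid y\rangle=N^{-1}\sum_i x(i)y(i)$ and its norm $\|\cdot\|$. This normalization does not affect projectors. Products, inequalities, $|x|$, and $x^{\pm}=\max\{\pm x,0\}$ are understood coordinatewise. For a set $I$ of coordinates, $1_I$ is its indicator and $\mu(I)=\operatorname{card}I/N$. A *Gaussian vector* has independent standard normal coordinates.

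An event holds *with high probability* (w.h.p.) if its probability tends to $1$ as $N\to+\infty$, and $N$ is always assumed to be large. The letters $C$ and $c$ denote positive constants, independent of $N$ and of the iteration index, which may change from line to line.

**Condition 2.1** The numbers $\delta\in\,]0,1[$ and $h>0$, and the law of a pair $(\mathsf a,\mathsf b)$ of real random variables, are fixed.

(i) $U$ is uniformly distributed among the vector subspaces of dimension $d=\lfloor\delta N\rfloor$. Its projector is denoted by $P$.

(ii) The pairs $(a(i),b(i))_{1\le i\le N}$ are independent copies of $(\mathsf a,\mathsf b)$, independent of $U$. Moreover, $\mathsf P(\mathsf a=0)=0$, $\mathsf E\mathsf b^2=1$, and $\mathsf E e^{c(|\mathsf a|+|\mathsf b|)}<+\infty$ for some $c>0$.

(iii) $A=a+U$ and $x_0=P_A(a+hb)=a+hPb$.

(iv) With $\mathsf z$ a standard normal variable independent of $\mathsf a$,

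$$\delta>\delta_*=\inf_{t\ge0}\mathsf E\big((\mathsf z-t\mathsf a)^+\big)^2. \tag{2.1}$$

Equivalently, $A=\{x\mid Gx=Ga\}$ for an $(N-d)\times N$ Gaussian matrix $G$. The choice $hb=-a$ gives $x_0=P_A0$. The number $\delta_*$ is a capacity threshold of the type introduced by Gardner [10]. It never exceeds $1/2$, and it equals $0$ in the planted case $\mathsf a>0$.

We shall use the following known facts.

- **Concentration on the sphere** [20, Chapter 5]. If $Q$ is a uniformly distributed projector of rank $d'$ in dimension $N'$ and $\|w\|=1$, then
$$\mathsf P\big(\big|\|Qw\|^2-d'/N'\big|\ge t\big)\le 2e^{-cN't^2}. \tag{2.2}$$
- **Gordon's theorem** [12]. Let $\kappa>0$ be fixed and let $z$ be a Gaussian vector. If $\Sigma$ is a closed set of unit vectors such that $\mathsf E\sup_{w\in\Sigma}\langle z\mid w\rangle\le\sqrt\delta-\kappa$, then $\mathsf P(U^\perp\cap\Sigma\ne\varnothing)\le Ce^{-c\kappa^2N}$.
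- **Talagrand's inequality** [19]. If $F$ is convex and $\ell$-Lipschitz for $\|\cdot\|$, and $s$ is a vector of independent uniform signs, then $\mathsf P(|F(s)-\mathsf EF(s)|\ge t)\le Ce^{-cNt^2/\ell^2}$.
- **Chernoff's bound.** If $X$ is a sum of independent indicators, Markov's inequality applied to $2^{\pm X}$ gives
$$\mathsf P\big(\mathsf EX/2-s\le X\le 2\mathsf EX+s\big)\ge1-2^{1-s}. \tag{2.3}$$

Set $\psi(t)=C\sqrt{t\log(e/t)}$ on $[0,1]$, where $C$ is a large absolute constant. This function is increasing.

**Proposition 2.2** *Let $\eta\in\,]0,1[$. There exist $C$, independent of $\eta$, and $c_\eta>0$ such that the following hold w.h.p., simultaneously for all sets $I$.*

(i) *If $x\in A$, $w\ge0$, and $\langle w\mid x\rangle\le0$, then $\|w\|\le C(1+\|x-a\|)\|Pw\|$.*

(ii) *If $w$ is supported in $I$, then $\|1_I(Pw-\delta w)\|\le\psi(\mu(I))\|w\|$.*

(iii) *If $\operatorname{card}I\le d$, the principal submatrix $P_{II}$ has at most $\eta N$ eigenvalues below $c_\eta$.*

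(iv) *If $x\in A$ and $\mu(I)\ge\delta+\eta$, then $\|1_Ix\|\ge c_\eta$.*

(v) *$\max_{i\ne j}|P_{ij}|\le N^{-1/3}$. If $\mu(I)\ge\eta$, then $\sum_{i\in I\smallsetminus\{j\}}P_{ij}^2\ge c_\eta$ for every $j$.*

*Proof.* (i): Choose $t\ge0$ and $\kappa\in\,]0,1/2[$ such that
$$\big(\mathsf E((\mathsf z-t\mathsf a)^+)^2\big)^{1/2}+(t+4)\kappa\le\sqrt\delta.$$
Let $\Sigma_0$ be the set of unit vectors $w\ge0$ with $\langle w\mid a\rangle\le\kappa$, and let $\Sigma$ be the set of unit vectors within distance $2\kappa$ of $\Sigma_0$. On $\Sigma$,
$$\langle z\mid w\rangle\le\|(z-ta)^+\|+t\kappa+2\kappa\|z\|.$$
By Jensen's inequality and the law of large numbers, the expectation of the right-hand side given $a$ is w.h.p. at most $\sqrt\delta-\kappa$. Gordon's theorem gives $U^\perp\cap\Sigma=\varnothing$ w.h.p., and hence $\|Pw\|\ge\kappa$ on $\Sigma_0$. If a unit vector $w$ as in (i) is not in $\Sigma_0$, then $\kappa<\langle w\mid a-x\rangle\le\|Pw\|\,\|x-a\|$.

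(ii): There are at most $(eN/k)^k$ sets of cardinality $k$. For each of them, the norm of $P_{II}-\delta\operatorname{Id}$ is at most twice the largest absolute value of its quadratic form on a $1/4$-net of $9^k$ unit vectors. Apply (2.2) and a union bound.

(iii): Write $U$ as the range of an $N\times d$ Gaussian matrix $G$, whose spectral norm is w.h.p. at most $3\sqrt N$. If $\operatorname{card}I=d$, then
$$\det P_{II}=\frac{(\det G_I)^2}{\det G^\top G}\ge\frac{(\det G_I)^2}{(9N)^d}.$$
The numerator is distributed as a product of independent variables $\chi_1^2,\dots,\chi_d^2$, and $\mathsf E(\chi_j^2)^{-1/4}\le Cj^{-1/4}$. By Markov's inequality, for a large $C$, it is below $d^de^{-CN}$ with probability at most $4^{-N}$. Thus, w.h.p., $\det P_{II}\ge e^{-CN}$ for all these sets. Fischer's determinant inequality extends the bound to smaller sets. Since the eigenvalues lie in $[0,1]$, we may take $c_\eta=e^{-C/\eta}$.

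(iv): It suffices to treat $\operatorname{card}I=d+k$, where $k=\lceil\eta N\rceil$. The restriction of $U$ to $I$ is a uniformly distributed $d$-dimensional subspace of $\mathbb R^I$. Given $a$, the number $\min_{x\in A}\|1_Ix\|^2$ is therefore distributed as $\|1_Ia\|^2\chi_k^2/(\chi_k^2+\chi_d^2)$. The denominator exceeds $CN$ with probability at most $4^{-N}$, and $\mathsf P(\chi_k^2\le tk)\le(et)^{k/2}\le4^{-N}$ for a small $t=t(\eta)$. Finally, since $\mathsf P(\mathsf a=0)=0$, w.h.p. $\|1_Ia\|\ge c$ whenever $\mu(I)\ge\delta$. A union bound concludes.

(v): By rotation invariance, the off-diagonal part of row $j$ is uniformly distributed on the sphere of Euclidean radius $\sqrt{P_{jj}(1-P_{jj})}$. By (ii), $P_{jj}\to\delta$ uniformly in $j$. Represent this part as a normalized Gaussian vector. With probability $1-o(1/N)$, the squares of the Gaussian coordinates sum to a number in $[N/2,2N]$, no modulus exceeds $\log N$, and at most $\eta N/2$ moduli are below $\eta/4$. Both claims follow. $\square$

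**Proposition 2.3** *Let $m\in\mathbb R^N$, let $z$ be a Gaussian vector, and let $\Gamma$ be the average over $i$ of the laws of $m(i)+z(i)$.*

(i) *With probability at least $1-1/N$, every interval $Y$ satisfies*
$$\Gamma(Y)/2-N^{-9/10}\le\mu\{m+z\in Y\}\le2\Gamma(Y)+N^{-9/10}.$$

(ii) *If $L\ge1$ and $\Gamma(]-\infty,-1])\le6e^{-L}$, then $\Gamma([-t,t])\le te^{-L+C\sqrt L}$ for every $t\in[0,1]$.*

*Proof.* (i): Apply (2.3), with $s=N^{1/10}/2$, to the $O(N^2)$ intervals whose endpoints are $j/N$-quantiles of $\Gamma$. Every interval can be approximated from inside and from outside by such intervals, with an error of at most $2/N$ in $\Gamma$-measure.

(ii): Let $\varphi$ be the standard normal density and let $|u|\le1$. If $|m(i)|\ge1+\sqrt{2L}$, then $\varphi(u-m(i))\le e^{-L}$. Otherwise,
$$\varphi(u-m(i))\le e^{C\sqrt L}\int_{-2}^{-1}\varphi(s-m(i))\,ds.$$
Average over $i$ and integrate over $u\in[-t,t]$. $\square$

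## 3 Extrapolation algorithm with random weights

### 3.1 Algorithm and main result

**Algorithm 3.1** Fix $\varepsilon\ge0$ and $\rho$ such that $1+\varepsilon<\rho<2$. Given $x_n\in A$, proceed as follows.

① Set $r_n=x_n^-$. If $r_n=0$, stop and set $T=n$.

② Draw $\omega_n$ uniformly from $\{1,1+\varepsilon\}^N$, independently of everything else, and set $v_n=\omega_nr_n$.

③ Set $\lambda_n=\rho\langle v_n\mid r_n\rangle/\|Pv_n\|^2$.

④ Set $x_{n+1}=x_n+\lambda_nPv_n$.

This is [4, Algorithm 3.5], applied to $A$ and to the half-spaces $\{x\mid x(i)\ge0\}$, with weights proportional to $\omega_n(i)$ and the largest admissible extrapolation factor. For $\varepsilon=0$ it is (1.2). If the algorithm does not stop, $T=+\infty$. For $n\ge T$ we set $x_n=x_T$, $r_n=v_n=0$, and $\lambda_n=1$.

**Theorem 3.2** *Suppose that Condition 2.1 holds, together with one of the following.*

(a) *$\varepsilon>0$.*

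(b) *$\varepsilon=0$, $\mathsf a>0$ almost surely, and $h\le h_0$, where $h_0>0$ depends only on $\delta$, $\rho$, and the law of $(\mathsf a,\mathsf b)$.*

*Set $\Lambda_N=\log\log N/\log(3/2)$. Then there exists $C$, independent of $N$, such that w.h.p. the orbit of Algorithm 3.1 has the following properties.*

(i) *$|T-\Lambda_N|\le C$.*

(ii) *For every $n\in\mathbb N$ such that $n\le\Lambda_N-C$,*
$$\exp\big(-C(3/2)^n\big)\le\operatorname{dist}(x_n,S)\le C\exp\big(-(3/2)^n/C\big).$$

The proof is completed in section 4.3.

### 3.2 Basic estimates

Set $\sigma_n=\|v_n\|$, $p_n=\mu\{x_n<0\}$, and

$$J_n=\bigcup_{k\ge n}\{x_k<0\},\qquad\alpha_n=\mu(J_n),\qquad w_n=\sum_{k\ge n}\lambda_kv_k. \tag{3.1}$$

Thus $J_n$ is the set of constraints violated at some time $k\ge n$. For $n<T$, set $\hat v_n=v_n/\sigma_n$ and

$$\rho_n=\rho\frac{\langle v_n\mid r_n\rangle}{\sigma_n^2},\qquad y_n=x_n+\rho_nv_n,\qquad g_n=\lambda_n\big(Pv_n-\|P\hat v_n\|^2v_n\big). \tag{3.2}$$

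For $n\ge T$, set $y_n=x_n$ and $g_n=0$.

**Proposition 3.3** *Set $\theta=\rho/(1+\varepsilon)-1\in\,]0,1[$. Then $\lambda_n\ge1$ and*

$$x_{n+1}=y_n+g_n,\qquad x_n\le y_n,\qquad\theta|x_n|\le y_n\le3|x_n|. \tag{3.3}$$

*Proof.* Let $n<T$. Since $r_n\le v_n\le(1+\varepsilon)r_n$, we have $1+\theta\le\rho_n\le\rho$. Moreover, $\lambda_n=\rho_n/\|P\hat v_n\|^2$, which gives $\lambda_n\ge1$ and the identity. Finally, $y_n=x_n$ where $x_n\ge0$, and $y_n=(\rho_n\omega_n-1)r_n$ elsewhere. $\square$

**Proposition 3.4** *There exist $q\in\,]0,1[$ and an event of high probability, depending only on $(a,b,U)$, on which $S\ne\varnothing$ and the following hold for all choices of the weights and all $k\ge n\ge0$.*

(i) *The orbit is well defined and Fejér monotone with respect to $S$. Moreover, $\|x_n\|\le C$, $\lambda_n\le C$, and $\sigma_n/2\le\operatorname{dist}(x_n,S)\le C\sigma_n$.*

(ii) *$\sigma_k\le Cq^{k-n}\sigma_n$ and $\|w_n\|\le C\sigma_n$. The orbit converges to $x_\infty=x_n+Pw_n$.*

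(iii) *$\|1_{J_n}x_n\|+\|1_{J_n}x_\infty\|\le C\sigma_n$.*

(iv) *$\sigma_{n+1}\le C\psi(\alpha_n)\sigma_n$ and $\|1_{J_{n+2}}x_{n+1}\|\le C\psi(\alpha_n)^2\sigma_n$.*

*Proof.* We work on the event where Proposition 2.2(i)&(ii) hold and $\|a\|+\|b\|\le C$. By Farkas' lemma, $S\ne\varnothing$.

(i)&(ii): Let $x\in A$. The optimality conditions give $P_Sx-x=Pw$, where $w\ge0$ and $\langle w\mid P_Sx\rangle=0$. Hence $\|Pw\|^2=-\langle w\mid x\rangle\le\|w\|\,\|x^-\|$, and Proposition 2.2(i) yields

$$\|x^-\|\le\operatorname{dist}(x,S)\le C(1+\|x-a\|)\|x^-\|. \tag{3.4}$$

For $y\in S$, we have $\langle Pv_n\mid y-x_n\rangle\ge\langle v_n\mid r_n\rangle$. Thus $Pv_n\ne0$ for $n<T$, and

$$\|x_{n+1}-y\|^2\le\|x_n-y\|^2-(2-\rho)\lambda_n\langle v_n\mid r_n\rangle\le\|x_n-y\|^2-(2-\rho)\|r_n\|^2. \tag{3.5}$$

Applying (3.4) to $x_0$, we see that $\|x_n\|\le C$. Proposition 2.2(i) with $w=v_n$ gives $\lambda_n\le C$. By (3.4) and (3.5), $\operatorname{dist}(x_{n+1},S)\le q\operatorname{dist}(x_n,S)$. The remaining claims follow.

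(iii): On $J_n$, both $|x_n|$ and $|x_\infty|$ are at most $r_n+2\sum_{k\ge n}|x_{k+1}-x_k|$. This vector has norm at most $C\sigma_n$.

(iv): Proposition 2.2(ii) gives $\|1_{J_n}g_k\|\le C\psi(\alpha_n)\sigma_k$ for $k\ge n$. Since $r_{n+1}\le1_{J_n}|g_n|$, the first claim follows. By (3.3),
$$x_k\ge\theta|x_{n+1}|-\sum_{j\ge n+1}|g_j|\quad\text{for every }k\ge n+2.$$
Hence $\theta|x_{n+1}|\le\sum_{j\ge n+1}|g_j|$ on $J_{n+2}$, so that $\|1_{J_{n+2}}x_{n+1}\|\le C\psi(\alpha_n)\sigma_{n+1}$. $\square$

### 3.3 Gaussian representation of the orbit

The constants in this subsection do not depend on $h$.

Set $x_{-1}=a$, $v_{-1}=hb$, and $\lambda_{-1}=1$, so that Step ④ also holds for $n=-1$. Define $\sigma_{-1}$ and $\hat v_{-1}$ accordingly. For $n\ge-1$, let

$$V_n=\operatorname{span}\{v_k,Pv_k\mid-1\le k<n\},\qquad H_n(i)=\max\{|e(i)|\mid e\in V_n,\ \|e\|\le1\}. \tag{3.6}$$

If $v_n\ne0$, write $\hat v_n=e_n+f_n$, where $e_n\in V_n$ and $f_n\perp V_n$. Since $\|e_n\|^2=\langle\hat v_n\mid e_n\rangle$ and $|e_n|\le\|e_n\|H_n$, we have

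$$\|e_n\|\le\|1_{\{x_n<0\}}H_n\|\quad\text{for }n\ge0. \tag{3.7}$$

Set $\iota=\varepsilon/8$ if $\varepsilon>0$, and $\iota=1/2$ otherwise. We call $n$ *regular* if $v_k\ne0$ and $\|f_k\|\ge\iota$ for $-1\le k\le n$.

We now construct Gaussian vectors $z_n$ for $-1\le n\le\log N$. Let $\mathcal F_n$ be generated by $a$, $b$, $(\omega_k)_{k\le n}$, and $(Pv_k,z_k)_{k<n}$. The space $V_n$ is invariant under $P$, and the restriction of $P$ to it is $\mathcal F_n$-measurable.

Suppose that $n$ is regular. Suppose also that $\dim V_n=2n+2$ and that, given $\mathcal F_n$, the space $U\cap V_n^\perp$ is uniformly distributed among the subspaces of $V_n^\perp$ of dimension $d-n-1$. This is true for $n=-1$. By rotation invariance,

$$Pf_n=\beta_nf_n+\sqrt{\beta_n(1-\beta_n)}\,\|f_n\|\zeta_n, \tag{3.8}$$

where $\beta_n=\|Pf_n\|^2/\|f_n\|^2$ and, given $\mathcal F_n$ and $\beta_n$, the vector $\zeta_n$ is uniform on the unit sphere of $(V_n+\mathbb Rf_n)^\perp$.

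Let $\Pi_n$ be the projector onto $V_n+\mathbb Rf_n$, take a new independent Gaussian vector $z'$, and set
$$z_n=\Pi_nz'+\|z'-\Pi_nz'\|\zeta_n.$$
Then $z_n$ is a Gaussian vector independent of $\mathcal F_n$, and it belongs to $V_{n+1}=V_n\oplus\mathbb Rf_n\oplus\mathbb R\zeta_n$. The conditional law of $U$ given $\mathcal F_{n+1}$ is invariant under the orthogonal maps that fix $V_{n+1}$ pointwise. Hence the supposition carries over to $n+1$. If $n$ is not regular, we simply set $z_n=z'$.

For regular $n$, define the $\mathcal F_n$-measurable quantities

$$\bar\lambda_n=\frac{\rho_n}{\|Pe_n\|^2+\delta\|f_n\|^2},\quad m_n=x_n+\bar\lambda_n\sigma_n(Pe_n+\delta f_n),\quad\tau_n=\bar\lambda_n\sigma_n\|f_n\|\sqrt{\delta(1-\delta)}, \tag{3.9}$$

with the exception that $\bar\lambda_{-1}=1$. Set $\tilde x_{n+1}=m_n+\tau_nz_n$, and let $\Gamma_n$ be the measure of Proposition 2.3 associated with $m_n/\tau_n$. Finally, set
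$$\Xi_n=\max\{1,|a|,|b|,|z_{-1}|,\dots,|z_{n-1}|\}.$$

**Proposition 3.5** *W.h.p., every regular $n\le\log N$ satisfies the following.*

(i) *$c\sigma_n\le\tau_n\le C\sigma_n$ and $\|m_n-x_n\|\le C\sigma_n$.*

(ii) *$\|x_{n+1}-\tilde x_{n+1}\|\le CN^{-2/5}\sigma_n$ and $|x_{n+1}-\tilde x_{n+1}|\le CN^{-2/5}\sigma_nH_{n+1}$.*

(iii) *$H_{n+1}\le C(H_n+|\hat v_n|+|z_n|)$.*

(iv) *If $n\ge0$, then $|m_n-y_n|\le C(\psi(p_n)+N^{-2/5})|x_n|+C\|e_n\|\sigma_nH_n$.*

(v) *The inequalities of Proposition 2.3(i) hold for $\tilde x_{n+1}/\tau_n$ and $\Gamma_n$.*

(vi) *If $\Gamma_n([-N^{-1/3},N^{-1/3}])\le N^{-21/20}$, then $|\tilde x_{n+1}(i)|>N^{-1/3}\tau_n$ for every $i$.*

*Moreover, w.h.p., whenever $L\ge1$, $n\le\min\{L+2,\log N\}$, and $\mu(I)\le e^{-L}$,*

$$\Xi_n\le C\log N,\qquad\mu\{\Xi_n>CL\}\le e^{-2L},\qquad\|1_I\Xi_n\|\le CLe^{-L/2}. \tag{3.10}$$

*Proof.* By (2.2) and chi-square tail bounds, w.h.p. the numbers $|\beta_n-\delta|$, $\|\Pi_nz_n\|$, and $\big|\|z_n\|-1\big|$ are at most $N^{-2/5}$ for all regular $n\le\log N$.

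(i): The denominator in (3.9) lies in $[\delta\iota^2,1]$.

(ii): We have $\|P\hat v_n\|^2=\|Pe_n\|^2+\beta_n\|f_n\|^2$, so $|\lambda_n-\bar\lambda_n|\le CN^{-2/5}$. Also, $\|\zeta_n-z_n\|\le CN^{-2/5}$. The norm estimate follows from (3.8). The coordinatewise estimate holds because $x_{n+1}-\tilde x_{n+1}\in V_{n+1}$.

(iii): We have $H_{n+1}\le H_n+|f_n|/\iota+|\zeta_n|$, where $|f_n|\le|\hat v_n|+H_n$ and $|\zeta_n|\le2(|z_n|+H_n+|f_n|/\iota)$.

(iv): Write
$$m_n-y_n=(\delta\bar\lambda_n-\rho_n)v_n+\bar\lambda_n\sigma_n(Pe_n-\delta e_n).$$
Proposition 2.2(ii) gives $\big|\|P\hat v_n\|^2-\delta\big|\le\psi(p_n)$, which bounds the first term. The second term lies in $V_n$ and has norm at most $C\sigma_n\|e_n\|$.

(v)&(vi): Given $\mathcal F_n$, these fail with probability at most $1/N$ and $N^{-1/20}$, respectively. Sum over $n$.

Finally, apply the law of large numbers to $a$ and $b$, and Chebyshev's inequality to each $z_k$. This shows that, w.h.p., $N^{-1}\sum_ie^{c\Xi_n(i)}\le C(n+2)$ for all $n\le\log N$, which implies (3.10). $\square$

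When the residuals are sparse, $H_n$ has very large coordinates. The next result shows that, under suitable conditions, they occur only where $x_n$ is far from zero. The constant $\eta_0\in\,]0,1[$ below is chosen in its proof.

**Definition 3.6** *Let $n\ge0$, $K\ge1$, and $L\ge1$. The index $n$ is $K$-controlled if it is regular, $p_n\le\eta_0$, and*

$$\sigma_nH_n\le K\sigma_n\Xi_n+\eta_0|x_n|. \tag{3.11}$$

*It has level $L$ if it is $e^{\sqrt L}$-controlled, $n\le L$, and $p_{n+1}\le e^{-L}$.*

**Proposition 3.7** *There exist $\eta_0$ and $C_1\ge1$ such that, w.h.p., every $K$-controlled $n\le\log N$ satisfies*

$$x_{n+1}\ge\frac\theta2|x_n|-C_1K\sigma_n\Xi_{n+1} \tag{3.12}$$

*and*

$$\sigma_nH_{n+1}\le C_1\big(K\sigma_n\Xi_{n+1}+|x_{n+1}|\big). \tag{3.13}$$

*If, in addition, $n+1$ is regular, $p_{n+1}\le\eta_0$, and $C_1\sigma_{n+1}\le\eta_0\sigma_n$, then $n+1$ is $C_1K$-controlled.*

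*Proof.* Proposition 3.5(iii) and (3.11) give

$$\sigma_nH_{n+1}\le C\big(K\sigma_n\Xi_{n+1}+|x_n|\big). \tag{3.14}$$

Together with Proposition 3.5(i), (ii), and (iv), this yields
$$|x_{n+1}-y_n|\le C\big(\psi(\eta_0)+\eta_0+N^{-2/5}\big)|x_n|+CK\sigma_n\Xi_{n+1}.$$
Choose $\eta_0$ so small that the coefficient of $|x_n|$ is at most $\theta/2$. Then (3.12) follows from (3.3). Using (3.12) to eliminate $|x_n|$ from (3.14), we obtain (3.13). For the last claim, multiply (3.13) by $\sigma_{n+1}/\sigma_n$. $\square$

## 4 Convergence analysis

### 4.1 The initial phase

We first show that an arbitrarily high fixed level is reached after a bounded number of iterations.

**Proposition 4.1** *Fix $n\ge0$, with $n=0$ if $\varepsilon=0$. There exists $K_n\ge1$, independent of $N$, such that w.h.p. $n-1$ is regular, $\|r_n\|\ge1/K_n$, and $|x_n|+H_n\le K_n\Xi_n$. If $\varepsilon>0$, then $n$ is also regular w.h.p.*

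*Proof.* W.h.p., the index $-1$ is regular and $h/2\le\sigma_{-1}\le2h$. Moreover, $H_{-1}=0$ and $|x_{-1}|+|v_{-1}|\le C\Xi_{-1}$.

Assume the corresponding bounds at $n-1$. Proposition 3.5(iii) bounds $H_n$ by a constant multiple of $\Xi_n$. Since $Pv_{n-1}\in V_n$, the same is true of $|x_n|$. The norm of $m_{n-1}/\tau_{n-1}$ is bounded independently of $N$. Hence $\Gamma_{n-1}(]-\infty,-1])$ is bounded away from zero, and so is $\|r_n\|$ by Proposition 3.5(v)&(ii).

Now let $\varepsilon>0$. Write $v_n=(1+\varepsilon/2)r_n+(\varepsilon/2)sr_n$, where $s$ is a vector of uniform signs independent of $(r_n,V_n)$. Let $\Pi$ be the projector onto $V_n+\mathbb Rr_n$. Averaging over $s$,
$$\mathsf E_s\|\Pi(sr_n)\|^2\le\frac{2n+3}N\max_ir_n(i)^2,$$
which is w.h.p. $O(N^{-1}\log^2N)$ by (3.10). Since $\|sr_n\|=\|r_n\|$, we obtain $\operatorname{dist}(v_n,V_n)\ge\varepsilon\|r_n\|/4\ge\iota\sigma_n$ w.h.p. $\square$

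The next proposition is the global part of the argument. If many constraints stayed active for a long time, the sum $w_t$ of all future corrections would be almost determined by the current point. It could then not dominate the next residual, which depends on new coin tosses.

**Proposition 4.2** *Let $\varepsilon>0$ and $\alpha\in\,]0,1[$. There exists $n$, independent of $N$, such that $\alpha_n\le\alpha$ w.h.p.*

*Proof.* By Proposition 3.4, we can fix $C_0\ge1$ such that $\lambda_t\le C_0$ and $\|w_t\|\le C_0\|r_t\|$ for all $t$.

*Step 1: the residuals are spread out.* Fix $t\ge1$ and suppose that $\alpha_t>\alpha$. Propositions 3.4(iii), 3.5(i), and 4.1 give $\|1_{J_t}m_{t-1}\|\le C\tau_{t-1}$. Hence a proportion at least $\alpha/2$ of the coordinates satisfy $|m_{t-1}|\le C\sqrt{2/\alpha}\,\tau_{t-1}$.

Consequently, $\Gamma_{t-1}([-3,-2])$ has a positive lower bound depending on $\alpha$ but not on $t$. By Proposition 3.5(v)&(ii), so does $\mu\{\tau_{t-1}\le r_t\le4\tau_{t-1}\}$. Since also $\|r_t\|\le C\tau_{t-1}$, there exists $\gamma\in\,]0,1[$, independent of $t$, such that w.h.p.

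$$\alpha_t>\alpha\ \Rightarrow\ \mu(D_t)\ge\gamma,\quad\text{where }D_t=\big\{\gamma\|r_t\|\le r_t\le\|r_t\|/\gamma\big\}. \tag{4.1}$$

*Step 2: a fixed vector cannot dominate the next residual.* Condition on data $(a,b,U)$ for which Propositions 2.2 and 3.4 hold, and on $(\omega_k)_{k<t}$. Suppose that $t<T$ and $\mu(D_t)\ge\gamma$. We claim that there exists $\kappa\in\,]0,1[$, independent of $t$, such that, for every fixed $\lambda\in[1,C_0]$ and every fixed $w$ with $\|w\|\le3C_0\|r_t\|$,

$$\mathsf P\big(\|(x_t+\lambda Pv_t+w)^-\|\le\kappa\|r_t\|\big)\le e^{-\kappa N}. \tag{4.2}$$

By homogeneity, assume that $\|r_t\|=1$. Condition also on $\omega_t$ outside $D_t$. Then
$$x_t+\lambda Pv_t+w=\bar x+\frac{\lambda\varepsilon}2P(1_{D_t}r_ts),$$
where $s$ is a vector of uniform signs, $\bar x$ is fixed, and $\|1_{D_t}\bar x\|\le C$. At least $\gamma N/2$ indices $j\in D_t$ satisfy $\bar x(j)\le C\sqrt{2/\gamma}$.

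For such an index, the diagonal term $P_{jj}r_t(j)s(j)$ has modulus at most $1/\gamma$. By Proposition 2.2(v), the sum $\sum_{i\in D_t\smallsetminus\{j\}}P_{ji}r_t(i)s(i)$ has variance at least $\gamma^2c_\gamma$, and its terms have modulus at most $N^{-1/3}/\gamma$. By the Berry–Esseen theorem, coordinate $j$ of $x_t+\lambda Pv_t+w$ is therefore below $-1$ with probability bounded away from zero.

It follows that the expectation of $F(s)=\|(x_t+\lambda Pv_t+w)^-\|$ is bounded away from zero. Since $F$ is convex and $C/\gamma$-Lipschitz, Talagrand's inequality gives (4.2).

*Step 3: there are few candidates for $w_t$.* Keep the conditioning of the beginning of Step 2, and let $\eta>0$. Fix sets $J\subset J'$ such that

$$\mu(J)\le\delta+\eta\quad\text{and}\quad\mu(J'\smallsetminus J)\le\eta. \tag{4.3}$$

Apply Proposition 2.2(iii) to a subset of $J$ of cardinality $\min\{\operatorname{card}J,d\}$. It shows that $\|1_JPw\|\ge c_\eta\|w\|$ on a subspace of $\mathbb R^{J'}$ of codimension at most $4\eta N$. By the singular value decomposition, there is thus a subspace $M$ of dimension at most $4\eta N$ such that $c_\eta\operatorname{dist}(w,M)\le\|1_JPw\|$ on $\mathbb R^{J'}$.

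Let $W_t$ be the set of $w\in\mathbb R^{J'}$ such that
$$\|w\|\le C_0\|r_t\|\quad\text{and}\quad\|1_J(x_t+Pw)\|\le c_\eta\kappa\|r_t\|/8.$$
The difference of two elements of $W_t$ is within $\kappa\|r_t\|/4$ of $M$. Hence $W_t$ is covered by $(C/\kappa)^{4\eta N}$ balls of radius $\kappa\|r_t\|/2$, whose centers have norm at most $3C_0\|r_t\|$.

Let $\mathcal E_t(J,J')$ be the event that $t<T$, $\mu(D_t)\ge\gamma$, and $x_{t+1}+w\ge0$ for some $w\in W_t$. Apply (4.2) to the centers and to a $\kappa/4$-net of $[1,C_0]$. If $\eta$ is fixed sufficiently small in terms of $\kappa$, we obtain

$$\mathsf P\big(\mathcal E_t(J,J')\mid a,b,U,(\omega_k)_{k<t}\big)\le(C/\kappa)^{4\eta N+1}e^{-\kappa N}\le e^{-\kappa N/2}. \tag{4.4}$$

*Step 4: conclusion.* Since $\|1_{J_n}x_n\|\le Cq^n$, Proposition 2.2(iv) provides a constant $n_1\ge1$ such that $\alpha_{n_1}\le\delta+\eta$. Choose an integer $k_1$ such that $e^{-\kappa k_1/2}\le1/4$. By Proposition 3.4(ii)&(iii), there is a constant $k_2\in\mathbb N$ such that
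$$\|1_{J_{t+k_2}}x_\infty\|\le c_\eta\kappa\|r_t\|/8\quad\text{for every }t.$$
Set $k=k_1+k_2$ and $n_2=n_1+k\lceil1/\eta\rceil$.

Suppose that $\alpha_{n_2}>\alpha$ and that (4.1) holds for $1\le t\le n_2$. Since $(\alpha_n)$ is nonincreasing, some $n\in[n_1,n_2-k]$ satisfies $\alpha_n-\alpha_{n+k}\le\eta$. The sets $J=J_{n+k}$ and $J'=J_n$ then satisfy (4.3).

For $n\le t<n+k_1$, we have $w_t\in W_t$ because $x_t+Pw_t=x_\infty$. Moreover, $w_t\ge\lambda_{t+1}v_{t+1}\ge r_{t+1}$, so that $x_{t+1}+w_t\ge0$. Thus $\mathcal E_t(J,J')$ occurs for $k_1$ consecutive values of $t$.

For each fixed triple $(n,J,J')$, this has probability at most $4^{-N}$ by (4.4). There are at most $n_23^N$ triples. Hence $\alpha_{n_2}\le\alpha$ w.h.p. $\square$

**Proposition 4.3** *Let $L_*\ge1$. Suppose that $\varepsilon>0$, or that $\varepsilon=0$, $\mathsf a>0$ almost surely, and $h$ is sufficiently small. Then there exist $n_0$ and $L\ge L_*$, independent of $N$, such that w.h.p. $n_0$ has level $L$. In the second case, $n_0=0$.*

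*Proof.* Let $\varepsilon>0$. We first show that there is a constant $L_1$ such that, for fixed $n$ and fixed $L\ge L_1$, w.h.p.

$$\alpha_n\le e^{-L}\quad\Rightarrow\quad\alpha_{n+2}\le e^{-5L/4}. \tag{4.5}$$

Suppose that $\alpha_n\le e^{-L}$. Propositions 4.1 and 3.5(ii) give $\mu\{\tilde x_{n+1}\le-\tau_n\}\le2e^{-L}$. By Proposition 3.5(v), we can apply Proposition 2.3(ii) to $\Gamma_n$. On the other hand, Proposition 3.4(iv) gives
$$\|1_{J_{n+2}}\tilde x_{n+1}\|\le\big(CLe^{-L}+o(1)\big)\tau_n.$$
We split $J_{n+2}$ according to whether $|\tilde x_{n+1}|\le e^{-L/3}\tau_n$, and obtain
$$\alpha_{n+2}\le2e^{-4L/3+C\sqrt L}+CL^2e^{-4L/3}+o(1).$$
This proves (4.5).

By Proposition 3.4(iv), we can increase $L_1$ so that $\alpha_n\le e^{-L_1}$ implies $p_n\le\eta_0$ and $C_1\sigma_{n+1}\le\eta_0\sigma_n$. Proposition 4.2 provides $n_1$ such that $\alpha_{n_1}\le e^{-L_1}$ w.h.p. By Proposition 4.1, $n_1$ is then $K_{n_1}$-controlled.

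Fix $j$, and set $n_0=n_1+2j$ and $L=(5/4)^jL_1$. By Propositions 4.1 and 3.7 and by (4.5), w.h.p. $n_0$ is $K_{n_1}C_1^{2j}$-controlled and $p_{n_0+1}\le\alpha_{n_0}\le e^{-L}$. For large $j$, we have $L\ge\max\{L_*,n_0\}$ and $K_{n_1}C_1^{2j}\le e^{\sqrt L}$, as required.

In the second case, $a\in S$. Fejér monotonicity gives $\|x_n-a\|\le2h$ for all $n$, and hence, w.h.p.,

$$\sup_np_n\le\mathsf P(\mathsf a\le\sqrt h)+5h. \tag{4.6}$$

The right-hand side tends to $0$ with $h$. By Proposition 3.5(iii), $H_0\le C\Xi_0$, with $C$ independent of $h$. Fix $L\ge L_*$ such that $e^{\sqrt L}\ge C$. For small $h$, (3.7), (3.10), and (4.6) give $\|e_0\|\le1/2$, $p_0\le\eta_0$, and $p_1\le e^{-L}$. Thus $0$ has level $L$. $\square$

### 4.2 The superlinear phase

**Proposition 4.4** *There exist constants $C_2$ and $L_0$, independent of $h$, such that w.h.p. the following hold whenever $n$ has level $L\in[L_0,\frac45\log N]$.*

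(i) *$|x_{n+1}-\tilde x_{n+1}|\le N^{-1/3}(\tau_n+|x_{n+1}|)$.*

*If, moreover, $x_{n+1}\notin B$, then:*

(ii) *$\sigma_{n+1}\le e^{-L/3}\sigma_n$ and $\|e_{n+1}\|\le e^{-L/3}$.*

(iii) *If $L\le\frac34\log N$, then $n+1$ has level $L'=\min\{\frac32L-C_2\sqrt L,\ \frac45\log N\}$.*

(iv) *If $L>\frac34\log N$, then $x_{n+2}\in B$.*

*Proof.* We write $X\lesssim Y$ for $X\le e^{C\sqrt L}Y$, and we take $L_0$ large.

(i): Proposition 3.5(ii) and (3.13) give

$$|x_{n+1}-\tilde x_{n+1}|\le CN^{-2/5}\big(e^{\sqrt L}\sigma_n\Xi_{n+1}+|x_{n+1}|\big). \tag{4.7}$$

Since $e^{\sqrt L}\Xi_{n+1}\le N^{o(1)}$ by (3.10), the claim follows.

(ii): By (3.12), $r_{n+1}\lesssim\sigma_n\Xi_{n+1}$. Since $p_{n+1}\le e^{-L}$, (3.10) yields

$$\sigma_{n+1}\lesssim e^{-L/2}\sigma_n. \tag{4.8}$$

In turn, (3.7), (3.13), and (3.10) yield $\|e_{n+1}\|\lesssim e^{-L/2}$.

(iii)&(iv): By (ii), $n+1$ is regular. By Proposition 3.7, it is $C_1e^{\sqrt L}$-controlled.

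Consider a coordinate at which $x_{n+2}<0$ and $\Xi_{n+2}\le CL$. Inequality (3.12) at the index $n+1$, together with (4.8), shows that $|x_{n+1}|\lesssim e^{-L/2}\sigma_n$ there. Since $N^{-2/5}\le e^{-L/2}$, (4.7) gives the same bound for $|\tilde x_{n+1}|$. Thus, with $t=e^{-L/2+C\sqrt L}\le1$,

$$\{x_{n+2}<0\}\subset\{|\tilde x_{n+1}|\le t\tau_n\}\cup\{\Xi_{n+2}>CL\}. \tag{4.9}$$

By (3.10), the last set has measure at most $e^{-2L}$.

Item (i) shows that $\{\tilde x_{n+1}\le-\tau_n\}\subset\{x_{n+1}<0\}$. Hence Proposition 3.5(v) gives $\Gamma_n(]-\infty,-1])\le4e^{-L}$, and Proposition 2.3(ii) applies. We deduce from (4.9) that
$$p_{n+2}\le e^{-3L/2+C\sqrt L}+N^{-9/10}.$$

If $L\le\frac34\log N$, the right-hand side is at most $e^{-L'}$ for a suitable $C_2$. Moreover, $L'\ge\frac{16}{15}L$, so that $n+1\le L'$ and $C_1e^{\sqrt L}\le e^{\sqrt{L'}}$. This proves (iii).

If $L>\frac34\log N$, then $t\le N^{-1/3}$ and
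$$\Gamma_n([-N^{-1/3},N^{-1/3}])\le N^{-13/12+o(1)}\le N^{-21/20}.$$
By Proposition 3.5(vi), the first set on the right of (4.9) is empty. The second has measure less than $1/N$, so it is empty too. This proves (iv). $\square$

### 4.3 Proof of Theorem 3.2

Let $L_*\ge L_0$ be a large constant, independent of $h$. Take $n_0$ and $L$ from Proposition 4.3, which also determines $h_0$ in case (b). Define
$$\ell_{n_0}=L,\qquad\ell_{n+1}=\min\big\{\tfrac32\ell_n-C_2\sqrt{\ell_n},\ \tfrac45\log N\big\}.$$

Until the second term of the minimum becomes active, $\ell_{n+1}\ge\frac54\ell_n$ and $\ell_{n+1}/\ell_n=\frac32(1-O(\ell_n^{-1/2}))$. The error terms are summable, so that

$$c(3/2)^n\le\ell_n\le C(3/2)^n \tag{4.10}$$

in this range. Hence $\ell_n$ first exceeds $\frac34\log N$ at an index $n^*=\Lambda_N+O(1)$.

*Upper bounds.* By Proposition 4.4(iii), each $n\in[n_0,n^*]$ with $n<T$ has level $\ell_n$. Proposition 4.4(iv) then gives $T\le n^*+2$. The upper bound in (ii) follows from Proposition 4.4(ii), (4.10), and Proposition 3.4(i).

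*Lower bounds.* For a constant $R\ge1$ and regular $n$, consider the $\mathcal F_n$-measurable set
$$I_n=\{|m_n|\le R\tau_n\}\cap\{\Xi_n\le R+1\},\qquad\pi_n=\mu(I_n).$$
By Proposition 4.1, the norms of $m_{n_0}/\tau_{n_0}$ and $\Xi_{n_0}$ are w.h.p. bounded. We can therefore choose $R$ so that $\pi_{n_0}\ge1/2$.

Set $\phi=\varphi(R+2)$ and $t_n=\sqrt{\phi\pi_n}/8$. For $i\in I_n$, the conditional density of $\tilde x_{n+1}(i)/\tau_n$ is at least $\phi$ on $[-2,2]$. By (2.3), w.h.p., every regular $n\le\log N$ with $\pi_n\ge N^{-1/2}$ satisfies

$$\mu\big(I_n\cap\{-2\tau_n\le\tilde x_{n+1}\le-\tau_n\}\big)\ge\phi\pi_n/4 \tag{4.11}$$

and

$$\mu\big(I_n\cap\{|\tilde x_{n+1}|\le t_n\tau_n\}\big)\ge t_n\phi\pi_n/2. \tag{4.12}$$

Suppose that $n\in[n_0,n^*[$ has level $\ell_n$ and that $\pi_n\ge N^{-1/2}$. On both sets above, Proposition 4.4(i) gives $|x_{n+1}-\tilde x_{n+1}|\le4N^{-1/3}\tau_n$. Hence (4.11) yields

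$$\sigma_{n+1}\ge2t_n\tau_n\ge c\sqrt{\pi_n}\,\sigma_n. \tag{4.13}$$

In particular, $x_{n+1}\notin B$, and $n+1$ has level $\ell_{n+1}$.

Now consider the set in (4.12). There $|z_n|\le R+1$, so that $\Xi_{n+1}\le R+1$. Since $t_n\ge cN^{-1/4}$, we also have $|x_{n+1}|\le2t_n\tau_n\le\sigma_{n+1}$ there. Using (3.3), Proposition 3.5(iv), (3.11), and Proposition 4.4(ii), we obtain on this set
$$|m_{n+1}|\le C_3\Big(1+Re^{-\ell_n/3+\sqrt{2\ell_n}}\Big)\tau_{n+1},$$
where $C_3$ is independent of $h$, $R$, and $L_*$. We may assume that $L_*$ was chosen so that $C_3e^{-\ell/3+\sqrt{2\ell}}\le1/2$ for all $\ell\ge L_*$, and that $R\ge2C_3$. The set in (4.12) is then contained in $I_{n+1}$. Therefore, for some constant $c_1\in\,]0,1[$,
$$\pi_{n+1}\ge c_1\pi_n^{3/2},\quad\text{that is,}\quad c_1^2\pi_{n+1}\ge(c_1^2\pi_n)^{3/2}.$$

By induction, there are constants $C_4$ and $C_5$ such that $\pi_n\ge\exp(-C_4(3/2)^n)\ge N^{-1/2}$ for $n_0\le n\le\Lambda_N-C_5$. In this range, (4.13) gives $\sigma_n\ge\exp(-C(3/2)^n)$. The indices $n\le n_0$ are covered by Proposition 4.1. This proves the lower bound in (ii), and it shows that $T\ge\Lambda_N-C$. $\square$

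### 4.4 On the assumptions

**Remark 4.5** The following observations delimit Theorem 3.2.

(i) *The threshold $\delta_*$ cannot be lowered.* Suppose that $\delta<\delta_*$. The cone $\{w\ge0\mid\langle w\mid a\rangle\le0\}$ has statistical dimension
$$N\,\mathsf E\Big(\min_{t\ge0}\|(z-ta)^+\|^2\ \Big|\ a\Big),$$
which is w.h.p. $(\delta_*+o(1))N$. By [1, Theorem I], a convex cone whose statistical dimension exceeds $d$ by a fixed multiple of $N$ meets $U^\perp$ nontrivially w.h.p. A nonzero vector $w\ge0$ in this intersection satisfies $\langle w\mid x\rangle\le0$ on $A$. Thus $A$ misses the interior of $B$.

(ii) *Under-relaxation prevents termination.* We have $\langle v_n\mid x_{n+1}\rangle=(\rho-1)\langle v_n\mid r_n\rangle$. If $\rho<1$, it follows that $\|r_{n+1}\|\ge(1-\rho)\|r_n\|/(1+\varepsilon)$. The convergence is then at best linear.

(iii) *Plain alternating projections do not terminate.* Apply $x_{n+1}=x_n+Pr_n$ in the setting of Theorem 3.2(b). This orbit is also Fejér monotone, so (4.6) holds. By Proposition 2.2(ii),
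$$\|r_{n+1}\|\,\|r_n\|\ge-\langle r_n\mid x_{n+1}\rangle=\|r_n\|^2-\|Pr_n\|^2\ge\big(1-\delta-\psi(p_n)\big)\|r_n\|^2.$$
For small $h$, w.h.p., we thus have $r_0\ne0$ and $\|r_{n+1}\|\ge(1-\delta)\|r_n\|/2$ for every $n$.

(iv) *The coin tosses are needed only at the beginning.* Their randomness is used only in section 4.1, at indices $n\le n_0$. Theorem 3.2(a) therefore remains true if the algorithm switches to (1.2) after any sufficiently large fixed number of iterations.

(v) *What is not proved.* We have not proved (1.3) for $\varepsilon=0$ from a distant starting point, and the case $\rho=1$ is not covered. The constants produced by Proposition 4.2 are very large, so the theorem gives no numerical prediction at the dimension $N=450$ used in [4].

## References

[1] D. Amelunxen, M. Lotz, M. B. McCoy, and J. A. Tropp, *Living on the edge: phase transitions in convex programs with random data*, Inf. Inference, 3 (2014), pp. 224–294.

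[2] R. Arefidamghani, R. Behling, Y. Bello-Cruz, A. N. Iusem, and L.-R. Santos, *The circumcentered-reflection method achieves better rates than alternating projections*, Comput. Optim. Appl., 79 (2021), pp. 507–530.

[3] M. Bakhshi, J. Ostrowski, and K. Tikhomirov, *On the optimal objective value of random linear programs*, arXiv:2401.17530.

[4] H. H. Bauschke, P. L. Combettes, and S. G. Kruk, *Extrapolation algorithm for affine-convex feasibility problems*, Numer. Algorithms, 41 (2006), pp. 239–274.

[5] H. H. Bauschke, M. N. Dao, D. Noll, and H. M. Phan, *On Slater's condition and finite convergence of the Douglas–Rachford algorithm*, arXiv:1504.06969.

[6] M. Bayati and A. Montanari, *The dynamics of message passing on dense graphs, with applications to compressed sensing*, IEEE Trans. Inform. Theory, 57 (2011), pp. 764–785.

[7] R. Behling, Y. Bello-Cruz, A. N. Iusem, and L.-R. Santos, *On the centralization of the circumcentered-reflection method*, arXiv:2111.07022.

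[8] E. Bolthausen, *An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model*, Comm. Math. Phys., 325 (2014), pp. 333–366.

[9] Y. Censor, W. Chen, P. L. Combettes, R. Davidi, and G. T. Herman, *On the effectiveness of projection methods for convex feasibility problems with linear inequality constraints*, Comput. Optim. Appl., 51 (2012), pp. 1065–1088.

[10] E. Gardner, *The space of interactions in neural network models*, J. Phys. A, 21 (1988), pp. 257–270.

[11] J.-L. Goffin, *The relaxation method for solving systems of linear inequalities*, Math. Oper. Res., 5 (1980), pp. 388–414.

[12] Y. Gordon, *On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$*, in Lecture Notes in Mathematics, Vol. 1317, Springer-Verlag, Berlin, 1988, pp. 84–106.

[13] N. I. M. Gould, *How good are extrapolated bi-projection methods for linear feasibility problems?*, Comput. Optim. Appl., 51 (2012), pp. 1089–1095.

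[14] L. G. Gubin, B. T. Polyak, and E. V. Raik, *The method of projections for finding the common point of convex sets*, USSR Comput. Math. Math. Phys., 7 (1967), pp. 1–24.

[15] T. S. Motzkin and I. J. Schoenberg, *The relaxation method for linear inequalities*, Canad. J. Math., 6 (1954), pp. 393–404.

[16] I. Necoara, P. Richtárik, and A. Patrascu, *Randomized projection methods for convex feasibility problems: conditioning and convergence rates*, arXiv:1801.04873.

[17] G. Pierra, *Decomposition through formalization in a product space*, Math. Programming, 28 (1984), pp. 96–115.

[18] S. Rangan, P. Schniter, and A. K. Fletcher, *Vector approximate message passing*, IEEE Trans. Inform. Theory, 65 (2019), pp. 6664–6684.

[19] M. Talagrand, *Concentration of measure and isoperimetric inequalities in product spaces*, Publ. Math. IHÉS, 81 (1995), pp. 73–205.

[20] R. Vershynin, *High-Dimensional Probability*, Cambridge University Press, Cambridge, 2018.
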